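# WHEN HARDNESS IS ENOUGH: LABEL-FREE ERROR AUDITS OF RANDOM FACTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contrastive error auditor works well when its synthetic corruption resembles the real errors. In the worst case, the difficulty of telling a corruption from the data pool cannot certify the audit. We prove that difficulty does measure this resemblance when the facts are random. Fix any error process and a family of edits, then give the facts independent weights, each zero with probability at least $\gamma$. Suppose that corrupted items rarely return to the fact they came from, and that the family's log covering number is small relative to the effective number of facts. Then one point of the contrastive ROC curve, with the error prevalence $\pi$, determines each corruption's total-variation distance to the real errors, within a factor $2/\gamma$ and a small remainder. Choosing the hardest corruption at that point requires neither labels nor $\pi$, and it approaches the optimal audit when the family contains the error law. On finite item spaces, a variant needs a sample linear in the number of true facts. No label-free auditor avoids the factor $1/\gamma$, and the rates are optimal up to a logarithm for fixed $\gamma,\pi\le1/2$. For facts with a common mean weight and zero probability, and errors made by an edit in the family, we allow arbitrary returns and find a sharp threshold at $\gamma=\pi/(1+\pi)$.

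## 1 INTRODUCTION

A contrastive auditor corrupts a data pool, trains a classifier to separate the pool from its corruptions, and flags the pool items that look most corrupted (Zhang et al., 2022). Its designer has to choose the corruption, usually without labelled errors. The common advice in contrastive learning is to prefer negatives that are hard to separate from the data (Robinson et al., 2021).

Diakoloukas et al. (2027) showed that this advice has no worst-case justification for audits. Two corruptions can pose equivalent testing problems while one ranks the real errors optimally and the other ranks them backwards. Restricting the corruption family does not remove the ambiguity. They also showed that *fidelity*, meaning closeness of the corruption to the error law, guarantees a good audit, but their procedure for checking a corruption uses verified errors. They leave open what other information suffices.

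We show that independent randomness in *which statements are true* suffices. The error process, the candidate edits, and the plausibility and popularity of each statement may all be chosen adversarially. The facts are drawn afterwards. For example, one may start from any diffuse population of facts and delete each with probability 1%. The auditor is not told which facts were deleted.

**Significance of the operating point.** A corruption can overlap the pool by imitating its correct items or by imitating its errors. The first kind of imitation puts mass on plausible statements that happen to be false, where the pool contains only errors. A test can catch that part of the corruption at little cost. Only imitation of the errors stays hard at a low true-positive rate. Contrastive AUC averages over all operating points and can still select a reversed audit (§3.2).

The difficulty in proving this is that the corruption is computed from the pool. It therefore depends on the same random facts that are used to test it.

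**Contributions.** Theorem 1 is the main result.

- **Hardness measures fidelity (§3.3).** For random facts, rare returns and a family of limited complexity, we bound hardness above and below in terms of fidelity, uniformly over the family. This gives a label-free selection rule and, if the prevalence is known, a certificate.
- **A sharp threshold (§3.4).** For homogeneous facts and errors made by an edit in the family, we find the operating points at which the rule is consistent for all edits that change their input. The characterization is exact apart from its boundary.
- **Finite samples (§4.1).** On a finite item space, the sample needed by a variant of the rule grows with the number of true facts and the family's complexity. It does not depend on the number of possible items.
- **Lower bounds (§4.2).** The order of the approximation factor is optimal among all label-free auditors. For fixed $\gamma,\pi\le1/2$, so are both statistical rates, up to a logarithm.

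## 2 RELATED WORK

**Contrastive audits.** We take the problem, the notion of hardness and the transfer from fidelity to regret from Diakoloukas et al. (2027). Their counterexamples coordinate the correct items with the errors and corruptions. We limit that coordination in the manner of smoothed analysis (Spielman & Teng, 2004). Treating facts as random follows Kalai & Vempala (2024), who use this idea to prove lower bounds on hallucination.

**Mixture proportion estimation.** The extreme slope of an ROC curve identifies the largest proportion of a given law inside a mixture (Blanchard et al., 2010, 2016; Sanderson & Scott, 2014). Zhu et al. (2023) weaken the usual irreducibility assumption. These methods observe one component or a second mixture. We observe one mixture, recover its error component, and allow the candidate family to be misspecified.

**Robust regression and blind deconvolution.** Over mixtures of edits, our rule is a quantile regression (Koenker & Bassett, 1978) in which the *correct* items play the role of outliers. Regression can be consistent with a majority of oblivious outliers when the design is fixed and well spread (d'Orsi et al., 2021). Feigin & Resnick (1994) and Yalcin et al. (2023) treat causal autoregressions with nonnegative or sparse innovations. Our design depends on the outliers, has no time order and satisfies no conditioning assumption. The closest precedent for Theorem 2 is Sun & Donoho (2021), who find a sparsity threshold for convex deconvolution of Bernoulli–Gaussian sequences. We treat arbitrary Markov kernels and nonnegative weights from a single pool. Our leave-one-out step is related to blind-spot denoising (Batson & Royer, 2019).

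## 3 WHAT HARDNESS IDENTIFIES WHEN FACTS ARE RANDOM

### 3.1 POOLS, FACTS AND EDITS

**Audits.** The pool is $P=(1-\pi)C+\pi E$, with correct-item law $C$, error law $E$ and prevalence $\pi\in(0,1)$. Write $A(s,F,G)$ for the AUC of a score $s$ with positive law $F$ and negative law $G$, counting ties as one half. The audit regret is
$$\mathcal R(s)=\sup_vA(v,E,C)-A(s,E,C).$$
Contrastive training against a corruption $Q$ ranks by the density ratio $q/p$.

For every score, $A(s,E,P)=(1-\pi)A(s,E,C)+\pi/2$, and this differs from $A(s,Q,P)$ by at most $\mathrm{TV}(Q,E)$. Since $q/p$ maximizes $A(\cdot,Q,P)$,
$$\mathcal R(q/p)\le \frac{2\,\mathrm{TV}(Q,E)}{1-\pi}.\tag{1}$$
This is the argument of Diakoloukas et al. (2027, Theorem 2).

**Random facts.** Partition a standard Borel item space $\mathcal X$ into finitely many cells $\mathcal X_i$, one per possible fact. A cell may be a single item or a set of surface forms. Fix a probability law $C_i$ on each cell. Let $X_i\ge0$ be independent weights with $\sum_i\mathbb EX_i=1$, and set
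$$C=\frac{\sum_iX_iC_i}{\sum_iX_i},\qquad N=\frac1{\sum_i\mathbb EX_i^2}.$$
If all weights vanish, use their means. We call $N$ the *effective number of facts* and assume $N\ge1$. The weights may have different laws, which the auditor does not know.

Fix $\gamma\in(0,1)$. Let $F_i$ be the event, of probability $\gamma$, that $X_i$ lies in the lowest $\gamma$-fraction of its law, with independent tie breaking. The *floor* is $b=\sum_i\mathbb E[X_i\mid F_i]$. It is zero when each weight is zero with probability at least $\gamma$. The model includes:

1. Any law with cell masses $w_i$, after each cell is deleted with probability $\gamma$. Here $b=0$ and $N=(1-\gamma)/\sum_iw_i^2$.
2. Statements that are independently true, given latent types or embeddings, each with probability at most $1-\gamma$. Condition on the latent variables. Again $b=0$.
3. A uniformly random probability vector on $d$ items. The weights are exponential, $N=d/2$ and $b\le\gamma$.

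**Errors and edits.** The real errors are $E=CR$ for an arbitrary, unknown Markov kernel $R$. Thus $P=CM$ with $M=(1-\pi)I+\pi R$. The auditor has a family $\mathcal K$ of Markov kernels, called edits, which give corruptions $Q_K=PK$. Both $R$ and $\mathcal K$ are fixed before the weights are drawn. Put
$$\mathrm{OPT}=\min_{K\in\mathcal K}\mathrm{TV}(Q_K,E).$$
We have $\mathrm{OPT}=0$ if errors follow a fixed law in the family, or if they are edits of pool items, $E=PK^*$ with $K^*\in\mathcal K$. The second case corresponds to $M=(1-\pi)(I-\pi K^*)^{-1}$ and $R=MK^*$. If instead $E=CK^*$, then $\mathrm{OPT}\le\pi$.

The *return probability* is the chance that a corrupted item ends in the cell of the fact from which it descended:
$$r=\sup_{K\in\mathcal K}\sum_i\mathbb EX_i\,(C_iMK)(\mathcal X_i).$$
If every edit leaves its input's cell and gives no cell probability above $1/d$, then $r\le\pi/d$.

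We take $\mathcal K$ compact in the distance $\sup_x\mathrm{TV}(K(x,\cdot),K'(x,\cdot))$. It has *complexity* $m\ge1$ if at most $e^m$ of its members cover it at radius $N^{-1/2}$. All mixtures of $d$ edits have complexity $O(d\log(2N))$. Write
$$\omega=\sqrt{(m+\log N)/N}.$$
The letter $c$ denotes positive absolute constants unless stated otherwise.

**Hardness.** For $\alpha\in(0,1)$, define
$$H_\alpha(Q)=\frac1\alpha\min\Big\{\int\phi\,dP:\ 0\le\phi\le1,\ \int\phi\,dQ=\alpha\Big\}.\tag{2}$$
This is the least false-positive rate at true-positive rate $\alpha$, divided by $\alpha$. It depends only on the testing region of $(P,Q)$. Larger values mean a harder corruption.

### 3.2 A TWO-CORRUPTION EXAMPLE

Take a large set of plausible statements, each false with probability $\gamma$, and let $C$ be uniform on the true ones. Let $E$ live on a separate set. Compare $Q_+=E$ with the uniform law $Q_-$ on all the plausible statements. Their contrastive scores have audit AUC $1$ and $0$. As the set grows,
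$$H_\alpha(Q_+)=\pi,\qquad H_\alpha(Q_-)\to\frac{(1-\pi)(\alpha-\gamma)_+}{\alpha(1-\gamma)}.$$
At $\pi=0.05$ and $\gamma=1/2$, the limiting optimal contrastive AUCs are $0.975$ and $0.7625$. Judged by AUC, the reversed auditor has the harder corruption. Judged by $H_\alpha$ at any $\alpha\le\gamma$, the faithful auditor does.

### 3.3 HARDNESS MEASURES FIDELITY

**Theorem 1** (hardness determines fidelity)**.** *In the model of §3.1, suppose $r\le1/2$. There is a random variable $\varepsilon\ge0$ with $\mathbb E\varepsilon\le c\,\omega/(\gamma\pi)$ such that, simultaneously for all $K\in\mathcal K$,*
$$1-\frac2\gamma\,\mathrm{TV}(Q_K,E)\ \le\ \frac{H_{\gamma/2}(Q_K)}{\pi}\ \le\ 1-\mathrm{TV}(Q_K,E)+4r+\frac{2b}\pi+\varepsilon.\tag{3}$$
*Consequently, any corruption $\widehat Q$ in the family that maximizes $H_{\gamma/2}$ satisfies*
$$\frac{1-\pi}2\,\mathcal R(\widehat q/p)\ \le\ \mathrm{TV}(\widehat Q,E)\ \le\ \frac2\gamma\,\mathrm{OPT}+4r+\frac{2b}\pi+\varepsilon.\tag{4}$$

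*Proof idea.* Consider where $tQ_K$ exceeds $\pi E$. Apart from returns, the excess in a cell is independent of that cell's weight. About a $\gamma$-fraction of it therefore lies in cells with too little correct mass to hide it, where it is also an excess over $P$. Concentration makes this hold for all $K$ and $t$ at once, and Neyman–Pearson duality gives (3) (Appendices A.2–A.3).

The selection rule needs only $\gamma$. With $\gamma,\pi$ fixed and $b=\mathrm{OPT}=0$, its expected regret tends to zero as $r,\omega\to0$. Its hardness then estimates $\pi$. By the identity preceding (1), $\widehat Q$ also estimates the audit AUC of every other detector.

Exact zeros are unnecessary. For a uniformly random correct-item law with $\mathrm{OPT}=0$, taking $\gamma=\sqrt\omega<1$ gives $\mathbb E\,\mathrm{TV}(\widehat Q,E)\le4r+c\sqrt\omega/\pi$.

### 3.4 A SHARP THRESHOLD WHEN RETURNS ARE FREQUENT

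An edit that undoes real errors gains hardness without gaining fidelity. This is the source of the term $4r$. For homogeneous facts we can determine when the effect changes the selection.

**Theorem 2** (sharp threshold)**.** *Let cells be single items, with weights of equal mean and $\Pr(X_x=0)=\gamma$. Suppose that $K(x,x)=0$ for every edit and item, and that $E=PK^*$ for some $K^*\in\mathcal K$. For $0<\alpha<\gamma$, let $\widehat Q$ maximize $H_\alpha$, and put*
$$\lambda=\pi\max\Big\{\frac{\alpha}{\gamma-\alpha},\ \frac{1-\gamma}{\gamma}\Big\}.$$

*(a) If $\lambda<1$, then $\mathbb E\,\mathrm{TV}(\widehat Q,E)\le c(\alpha,\gamma,\pi)\,\omega$, whatever the return probability.*

*(b) If $\lambda>1$, there are such instances, with two edits and $N\to\infty$, on which the regret of $\widehat q/p$ exceeds a positive constant with probability tending to one.*

The condition $\lambda<1$ says that
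$$\gamma>\frac{\pi}{1+\pi}\qquad\text{and}\qquad\alpha<\frac{\gamma}{1+\pi}.$$
If each statement is at least as likely to be false as true, a low operating point thus works at every prevalence, even when most of the pool is wrong.

*Proof idea.* Because edits have zero diagonal, a fact's influence on its own cell is $\pi$ times an average of other facts' influences on that cell. Those facts fluctuate independently, and their fluctuations make the corruption easier to detect. The gain from returns is at most $\lambda$ times this loss. An edit that swaps paired items attains the threshold (Appendix A.4).

## 4 FINITE SAMPLES AND THE LIMITS OF LABEL-FREE AUDITS

### 4.1 HOW LARGE MUST THE SAMPLE BE?

Let cells be single items, and let $\widehat P$ be the empirical law of $n$ independent pool draws. Estimating a whole testing region can require a sample that grows with the item space. We restrict the tests to lookup tables of bounded size.

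Fix an integer $k\ge1$, intended to bound the size of $S=\operatorname{supp}C$. For a signed measure $U$, let $D(U)$ be the maximum of $U(A)$ over sets of at most $2k$ items and their complements. Choose
$$(\widehat K,\widehat t)\in\operatorname*{arg\,max}_{K\in\mathcal K,\ 0\le t\le2}\ \Big\{\frac{\gamma t}4-D(t\widehat PK-\widehat P)\Big\}.\tag{5}$$
This is the dual form of (2) at $\alpha=\gamma/4$, with restricted tests. For mixtures of finitely many edits it is a linear program.

Let $\widehat S$ contain the $k$ items with the largest positive values of $\widehat P-\widehat t\,\widehat P\widehat K$, or all items with positive values if there are fewer. Score items by $\widehat s=\widehat t\,(\widehat P\widehat K)/\widehat P$ on $\widehat S$ and by $\widehat s=1$ elsewhere.

**Theorem 3** (sample size)**.** *Suppose that cells are single items, each weight is zero with probability at least $\gamma$, and $r\le1/8$. Then*
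$$\mathbb E\mathcal R(\widehat s)\le\frac c{1-\pi}\left[\frac{\mathbb E\,\mathrm{OPT}}\gamma+r+\frac1{\gamma\pi}\left(\omega+\sqrt{\frac{k+m}n}\right)\right]+\Pr(|S|>k).$$

*Proof idea.* Small sets expose excess corruption mass, and complements of small sets expose missing mass. Together they determine the sparse law $C$ (Appendix A.5).

### 4.2 CAN ANOTHER AUDITOR DO BETTER?

A *label-free auditor* is any randomized rule that outputs a score from $P$, $\pi$, $\gamma$ and $\mathcal K$. It need not use hardness or contrastive scores.

**Theorem 4** (lower bounds)**.** *Let $\gamma,\pi\le1/2$, and let $1\le m\le N$ be integers. For every label-free auditor, each of the following holds on some instance with single-item cells, $r=b=0$ and at least $N$ effective facts.*

*(a) There are at most $2^m$ edits, $\mathrm{OPT}=0$, and $\mathbb E\mathcal R\ge c\sqrt{m/N}$.*

*(b) There are two edits, and $\mathbb E\mathcal R\ge c+(c/\gamma)\,\mathbb E\,\mathrm{OPT}$.*

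*(c) If the auditor receives $n$ draws in place of $P$: there is one edit, $\mathrm{OPT}=0$, $|S|\le6N$, and $\mathbb E\mathcal R\ge c\min\{1,\sqrt{N/n}\}$.*

*Proof idea.* Errors can be hidden on either of two items by lowering that item's correct mass. A deletion would reveal the hiding place, but a parity construction on an $O(\gamma)$ fraction of the items cancels this evidence (Appendix A.6).

## 5 DISCUSSION AND LIMITATIONS

**Implications.** Under random facts, harder corruptions are justified when hardness is read at a low true-positive rate and the edits rarely return. Contrastive AUC can give the opposite answer. Dilution with unedited pool items makes any corruption harder, and it is excluded by the condition on $r$.

**Limitations.** Independence of the weights, possibly given latent variables, is an assumption. The tests must resolve individual facts and see their frequencies, so the results do not cover a deduplicated pool or a classifier of small capacity. Theorem 1 does not order the audits of two corruptions that are both far from the errors. The lower bounds do not settle how the statistical terms depend on $\gamma$ and $\pi$, and Theorem 2 leaves $\lambda=1$ open. We report no experiments.

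**Conclusion.** The worst-case failure of hardness needs the facts to be coordinated with the errors and edits. For independent facts and edit families with low complexity and rare returns, one point of the ROC curve selects a nearly most faithful corruption without labels.

## A COMPLETE PROOFS

### A.1 Notation and standard identities

For a signed measure $V$, let $V_+$ be its positive part and $\|V\|=|V|(\mathcal X)$. On a finite space, let $[V]_j=\max_{|A|\le j}V(A)\ge0$. Put $\rho=1-\gamma$ and $T=\sum_iX_i$. Given $K$ and $t\ge0$, write
$$U=tQ_K-P,\qquad V=tQ_K-\pi E.$$

A test with $\int\phi\,dQ_K=\alpha$ has $\int\phi\,dP=\alpha t-\int\phi\,dU\ge\alpha t-\|U_+\|$. Equality holds for the Neyman–Pearson test at its threshold. Since $\|U_+\|\ge t-1$, the bound is negative for $t>1/(1-\alpha)$. Hence
$$\alpha H_\alpha(Q_K)=\max_{0\le t\le1/(1-\alpha)}\{\alpha t-\|U_+\|\}.\tag{6}$$

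If $t\ge\pi$, then $V\ge\pi(Q_K-E)$. Otherwise $-V\ge\pi(E-Q_K)$. Together with $V(\mathcal X)=t-\pi$, this gives
$$\|V\|\ge\max\{\pi\,\mathrm{TV}(Q_K,E),\,|t-\pi|\},\qquad2\|V_+\|=\|V\|+t-\pi.\tag{7}$$

On a finite space, let $\eta=\pi E/P$ be the error posterior. Expanding AUC over pairs gives the usual regret formula (Clémençon et al., 2008):
$$\mathcal R(s)=\sum_{\eta(x)>\eta(y)}\frac{P(x)P(y)\,[\eta(x)-\eta(y)]}{\pi(1-\pi)}\Big(\mathbf 1[s(x)<s(y)]+\tfrac12\mathbf 1[s(x)=s(y)]\Big).\tag{8}$$
A contributing pair has $\eta(x)-\eta(y)\le|s-\eta|(x)+|s-\eta|(y)$, so
$$\pi(1-\pi)\,\mathcal R(s)\le\sum_xP(x)\,|s(x)-\eta(x)|.\tag{9}$$

For a nonnegative vector $w$, a superscript $w$ means that $C$ is replaced by $\sum_iw_iC_i$, without normalization. The measures $U^w$ and $V^w$ are linear in $w$. The actual measures correspond to $\widetilde X=X/T$, with $\widetilde X=\mathbb EX$ when $T=0$.

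### A.2 Two lemmas

**Lemma 1** (uniform concentration)**.** *Let $\Phi_\theta$ be functions of the weight vector that are $L$-Lipschitz in $\ell_1$ and satisfy $\mathbb E\Phi_\theta(X)\le0$. Suppose that $J$ of them approximate every $\Phi_\theta$ within $L/\sqrt N$ on probability vectors. Then $\sup_\theta\Phi_\theta(\widetilde X)\le\varepsilon_0$ for some $\varepsilon_0\ge0$ with $\mathbb E\varepsilon_0\le5L\sqrt{\log(3J)/N}$.*

*Proof.* Put $\ell=\log(3J)$, $\tau=(\ell N)^{-1/2}$ and $Y_i=\min(X_i,\tau)$. Since $(x-\tau)_+\le x^2/(4\tau)$,
$$\mathbb E\|X-Y\|_1\le\tfrac14\sqrt{\ell/N}.$$

The $i$th Doob martingale increment of $\Phi_\theta(Y)$ is at most $L\tau$ in absolute value and has conditional variance at most $L^2\,\mathbb EX_i^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\exp\Big(\pm\frac{\Phi_\theta(Y)-\mathbb E\Phi_\theta(Y)}{L\tau}\Big)\le\exp\Big(\frac1{\tau^2N}\Big)=e^{\ell}.$$
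The expected maximum of $|\Phi_\theta(Y)-\mathbb E\Phi_\theta(Y)|$ over the $J$ functions is therefore at most $L\tau(\log2J+\ell)\le2L\sqrt{\ell/N}$.

Replacing $Y$ by $X$ in both terms costs $\frac12L\sqrt{\ell/N}$. Replacing the argument $X$ by $\widetilde X$ costs $L\,\mathbb E|T-1|\le L/\sqrt N$. Passing to all $\theta$ costs $L/\sqrt N$. ∎

**Lemma 2** (excess over the errors is visible)**.** *There is $\varepsilon_0\ge0$ with $\mathbb E\varepsilon_0\le c\,\omega$ such that, for all $K\in\mathcal K$ and $t\in[0,2]$,*
$$\|U_+\|\ge\gamma\|V_+\|-\gamma(tr+b)-\varepsilon_0.\tag{10}$$
*If cells are single items, the same statement holds for any fixed $j\ge1$ with $[U]_j$ and $[V]_j$ in place of $\|U_+\|$ and $\|V_+\|$.*

*Proof.* Fix $K$ and $t$. Let $W_i$ be the restriction to $\mathcal X_i$ of $V^{X}$ computed with $X_i$ set to zero. It is independent of $X_i$ and $F_i$. It is also the restriction of $U^X$ computed in the same way, since that cell then has no correct mass. On $\mathcal X_i$, linearity gives
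$$V^X\le W_i+tX_i\,C_iMK,\qquad U^X\ge W_i-X_i\,C_iM.$$
Therefore
$$V^X_+(\mathcal X_i)\le\|(W_i)_+\|+tX_i\,(C_iMK)(\mathcal X_i),\qquad U^X_+(\mathcal X_i)\ge\mathbf 1_{F_i}\big(\|(W_i)_+\|-X_i\big).$$
Take expectations and sum over $i$. The function
$$\Phi_{K,t}(w)=\gamma\|V^w_+\|-\|U^w_+\|-\gamma(tr+b)$$
then satisfies $\mathbb E\Phi_{K,t}(X)\le0$.

This function is $6$-Lipschitz in $w$. On probability vectors it is $3$-Lipschitz in $t$ and $4$-Lipschitz in $K$. Use the cover of $\mathcal K$ and a grid of $\lceil\sqrt N\rceil$ values of $t$. Lemma 1 with $L=7$ proves (10).

For the second statement, put $\Psi_\tau(V)=\sum_x(V(x)-\tau)_+$ for $\tau\ge0$. The argument above, with $W_i-\tau$ in place of $W_i$, proves (10) for $\Psi_\tau$. It does so simultaneously for the $O(\sqrt N)$ multiples of $1/(j\sqrt N)$ in $[0,3/j]$.

For any signed measure, $[\,\cdot\,]_j=\min_{\tau\ge0}\{j\tau+\Psi_\tau(\cdot)\}$. For $U$ the minimizer is at most $2/j$, because $\|U_+\|\le2$. Rounding it up to a grid point $\tau$ gives
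$$[U]_j+N^{-1/2}\ge j\tau+\Psi_\tau(U)\ge\gamma\{j\tau+\Psi_\tau(V)\}-\gamma(tr+b)-\varepsilon_0.$$
The braces are at least $[V]_j$. Absorb $N^{-1/2}$ into $\varepsilon_0$. ∎

### A.3 Proof of Theorem 1

Let $\alpha=\gamma/2$ and $\Delta=\mathrm{TV}(Q_K,E)$. Every test in (2) satisfies $\int\phi\,dP\ge\pi\int\phi\,dE\ge\pi(\alpha-\Delta)$. This is the left inequality of (3).

For the right inequality, take any $t\in[0,2]$. By (10) and (7), including $t\le\pi+\|V\|$,
$$\begin{aligned}
\alpha t-\|U_+\|&\le\alpha\big(\pi-\|V\|+2tr+2b\big)+\varepsilon_0\\
&\le\alpha\big(\pi-(1-2r)\|V\|+2\pi r+2b\big)+\varepsilon_0\\
&\le\alpha\pi\big(1-\Delta+4r+2b/\pi\big)+\varepsilon_0.
\end{aligned}$$
The last line uses $r\le1/2$ and $\Delta\le1$. Apply (6) and set $\varepsilon=\varepsilon_0/(\alpha\pi)$.

Finally, $\widehat Q$ is at least as hard as a corruption attaining $\mathrm{OPT}$. Apply the two sides of (3) to these two corruptions, and then use (1), to obtain (4). ∎

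### A.4 Proof of Theorem 2

**Part (a).** Let $\mu$ be the common mean weight. Fix $K$ and $t\le1/(1-\alpha)$. Then $V^w=wB$ for the matrix $B=M(tK-\pi K^*)$. The matrix $(I-\pi K^*)B=(1-\pi)(tK-\pi K^*)$ has zero diagonal, so
$$B_{xx}=\pi\sum_{y\ne x}K^*(x,y)B_{yx}.\tag{11}$$

Write $V^X(x)=X_xB_{xx}+W_x$, where $W_x=\sum_{y\ne x}X_yB_{yx}$. Define the nonnegative convex function
$$\psi(v)=\gamma v_+-\alpha v=(\gamma-\alpha)v_++\alpha(-v)_+.$$
When $X_x=0$ we have $U^X(x)=W_x$. Independence therefore gives
$$\mathbb E\big[\alpha V^X(x)-U^X(x)_+\big]\le\alpha\mu B_{xx}-\mathbb E\psi(W_x).\tag{12}$$

Fix $y\ne x$ and condition on all weights except $X_y$. Jensen's inequality on the event $X_y>0$ gives
$$\mathbb E\psi(W_x)\ge\min_a\{\gamma\psi(a)+\rho\,\psi(a+\mu B_{yx}/\rho)\}.$$
The minimum is attained at one of the two kinks. For $B_{yx}>0$ it equals
$$\mu B_{yx}\min\{\gamma-\alpha,\ \alpha\gamma/\rho\}=\alpha\pi\mu B_{yx}/\lambda.$$
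Thus $\alpha\pi\mu B_{yx}\le\lambda\,\mathbb E\psi(W_x)$, which also holds when $B_{yx}\le0$. Averaging with (11) yields
$$\alpha\mu B_{xx}\le\lambda\,\mathbb E\psi(W_x).\tag{13}$$

The same argument with $|\cdot|$ in place of $\psi$ gives $\mathbb E|W_x|\ge\mu|B_{yx}|\min\{1,\gamma/\rho\}\ge\pi\mu|B_{yx}|$, since $\lambda<1$. By (11), $\mu|B_{xx}|\le\mathbb E|W_x|$, so $\mathbb E|V^X(x)|\le2\,\mathbb E|W_x|$.

Put $\kappa=\frac12(1-\lambda)\min\{\alpha,\gamma-\alpha\}$. The last bound, (12) and (13) show that
$$\Phi_{K,t}(w)=\alpha V^w(\mathcal X)-\|U^w_+\|+\kappa\|V^w\|$$
has nonpositive mean at $X$. Its Lipschitz constants are bounded in terms of $\alpha$. Lemma 1 gives $\Phi_{K,t}(\widetilde X)\le\varepsilon_0$ for all $K$ and $t$, with $\mathbb E\varepsilon_0\le c(\alpha)\,\omega$. By (6) and (7),
$$\alpha H_\alpha(Q_K)\le\alpha\pi-\kappa\pi\,\mathrm{TV}(Q_K,E)+\varepsilon_0.$$
Since $H_\alpha(\widehat Q)\ge H_\alpha(E)\ge\pi$, we obtain $\mathrm{TV}(\widehat Q,E)\le\varepsilon_0/(\kappa\pi)$.

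**Part (b).** Take $d$ items in pairs $\{x,x'\}$, with weights $\xi_x/(\rho d)$ for independent Bernoulli$(\rho)$ variables $\xi_x$. Let $K_1$ swap each pair, and let $K_0$ move to a uniform item outside the pair. For $a\in(0,\pi)$, put
$$K^*=(a/\pi)K_1+(1-a/\pi)K_0,\qquad\mathcal K=\{K^*,K_1\},\qquad Q=PK_1.$$
All limits below are in probability as $d\to\infty$.

Let $p(x)=d\cdot P(x)$. Since $M$ is doubly stochastic, $p\le d/|S|\to1/\rho$. Hence, uniformly in $x$,
$$p(x)=(1-\pi)\xi_x/\rho+a\,p(x')+\pi-a+o(1).$$
Solving within each pair gives
$$p(x)=z+\beta(\xi_x+a\xi_{x'})+o(1),\qquad z=\frac{\pi-a}{1-a},\qquad\beta=\frac{1-\pi}{\rho(1-a^2)}.$$
The corresponding density of $Q$ is $q(x)=p(x')$. Averaging over the four states of a pair, and using $P=\pi E$ off $S$,
$$\mathrm{TV}(P,Q)\to\frac{\gamma(1-\pi)}{1+a},\qquad E(S^c)\to f(a):=\gamma\,\frac{1-a^2/\pi}{1-a^2}.$$
On $(0,\pi)$, the function $f$ decreases from $\gamma$ to $\gamma/(1+\pi)$ and exceeds $\gamma/(1+a)$. If $\alpha\le f(a)$, a test can collect $E$-mass $\alpha-o(1)$ off $S$ and the remainder with a uniformly small acceptance probability on $S$. Thus $H_\alpha(E)\to\pi$. The condition $\lambda>1$ leaves two cases.

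*Case 1: $\alpha>\gamma/(1+\pi)$.* Choose $a$ with $f(a)=\alpha$. Then
$$\alpha H_\alpha(Q)\ge\alpha-\mathrm{TV}(P,Q)\to\alpha-\frac{\gamma(1-\pi)}{1+a}>\alpha\pi.$$

*Case 2: $\alpha\le\gamma/(1+\pi)$ and $\rho(1+\pi)>1$.* Choose $a$ with $\rho(1+a)>1$. Then $\alpha<f(a)$, and
$$H_\alpha(Q)\ge\min_x\frac{p(x)}{q(x)}\to\frac{z+a\beta}{z+\beta}>\pi.$$
The last inequality rearranges to $\rho(1+a)>1$.

In both cases $Q$ is selected with probability tending to one. By symmetry, $q/p$ is exactly $1$ on pairs of false items and on pairs of true items. Both sets have pool mass bounded away from zero. The posterior is $1$ on the first and bounded away from $1$ on the second. By (8), these ties keep the regret bounded away from zero. ∎

### A.5 Proof of Theorem 3

**Sampling error.** Let $\varepsilon_1$ be the supremum of $|((\widehat P-P)(tK-I))(A)|$ over $K\in\mathcal K$, $t\in[0,2]$ and $|A|\le2k$. These measures have total mass zero, so $\varepsilon_1$ also bounds their values on complements.

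For a fixed kernel $K$, including the identity, $Y=(\widehat P-P)K$ satisfies $\mathbb E\|Y\|_2^2\le1/n$. Hence $\max_{|A|\le2k}|Y(A)|$ has mean at most $\sqrt{2k/n}$. Changing one draw changes this maximum by at most $1/n$. The bounded-differences inequality, applied over the cover of $\mathcal K$ conditionally on $P$, gives
$$\mathbb E\varepsilon_1\le c\big(\sqrt{(k+m)/n}+N^{-1/2}\big).$$

**The selected corruption.** Assume $|S|\le k$, since the other event contributes at most its probability. Put $\alpha=\gamma/4$ and $\delta=\widehat t-\pi$, and let $U,V$ be the population measures at $(\widehat K,\widehat t)$. At $t=\pi$ and a kernel attaining $\mathrm{OPT}$, the population value of $D$ is at most $\pi\,\mathrm{OPT}$. Optimality in (5) therefore gives
$$D(U)-\alpha\delta\le\pi\,\mathrm{OPT}+2\varepsilon_1.\tag{14}$$

Take $\varepsilon_0$ from Lemma 2 with $j=2k$, and define
$$D'=D(U)+\gamma\widehat tr+\varepsilon_0,\qquad\Gamma=D'-\alpha\delta,\qquad u=[V]_{2k},\qquad v=[-V]_k.$$
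Lemma 2 gives $u\le D'/\gamma$. Let $A$ attain $v$. Since $U=V$ off $S$,
$$D(U)\ge U\big((S\cup A)^c\big)=\delta-V(A)-V(S\setminus A)\ge\delta+v-u.$$
Hence $\delta+v\le2D'/\gamma$. In particular $\alpha\delta\le D'/2$, so $D'\le2\Gamma$ and $\alpha\delta\le\Gamma$. Also $-\alpha\delta\le\Gamma$, because $D'\ge0$. It follows that
$$|\delta|\le4\Gamma/\gamma,\qquad\max\{u,v\}\le8\Gamma/\gamma.$$
As $r\le1/8$, we have $\gamma\widehat tr\le\gamma\pi r+\Gamma/2$. Substituting in (14),
$$\Gamma\le2\big(\pi\,\mathrm{OPT}+\gamma\pi r+\varepsilon_0+2\varepsilon_1\big).\tag{15}$$

**The score.** Put $G=(1-\pi)C$ and $\widehat G=\widehat P-\widehat t\,\widehat P\widehat K$. Then $\widehat G-G$ is $-V$ plus sampling error. On sets of at most $k$ items it is therefore at most $\zeta=8\Gamma/\gamma+\varepsilon_1$ in absolute value. Since $\widehat S$ maximizes $\widehat G$ over such sets,
$$G(\widehat S^c)=G(S)-G(\widehat S)\le2\zeta.$$
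On $\widehat S$ we have $\widehat s=1-\widehat G/\widehat P$ and $0<\widehat G\le\widehat P$, while $\eta=1-G/P$ everywhere on the pool. Thus
$$\sum_xP(x)|\widehat s(x)-\eta(x)|\le\sum_{x\in\widehat S}\big(|P-\widehat P|(x)+|\widehat G-G|(x)\big)+G(\widehat S^c)\le2\varepsilon_1+4\zeta.$$
Combine this with (9) and (15), and take expectations. ∎

### A.6 Proof of Theorem 4

Each weight below is a stated base weight times an independent Bernoulli$(\rho)$ variable, so $b=0$. We omit the common normalization, which makes the effective number of facts $(\sum\mathbb EX_x)^2/\sum\mathbb EX_x^2$.

There are two sink items of weight zero. Every edit swaps the sinks and sends an item to the first sink unless another destination is stated. The errors satisfy $E=PK^*$ for a kernel $K^*$ of this form. No item of positive weight lies on a cycle, so $r=0$. We average over random instances, which proves the existence of a fixed one.

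**Common construction for (a) and (b).** Take $n'\ge4N$ reference pairs $(u,v)$, with base weights $1/n'$ and $(2-\pi)/n'$. Every edit sends $u$ to $v$. When both are present,
$$P(v)=\frac{2(1-\pi)}{n'T},\qquad\eta(v)=\frac\pi2.$$

Add $g\le2N$ triples $(z_j,x_j^+,x_j^-)$ with signs $\sigma_j$, and put $w=(2gN)^{-1/2}$. The kernel $K^*$ sends $z_j$ to $x_j^{\sigma_j}$. That item has base weight $(1-\pi)w$, and the other two have base weight $w$. Then $T\le6$, and the effective number of facts is at least
$$\frac{(2.5\rho)^2}{\rho\,(3gw^2+5/n')}\ge N.$$
Both bounds remain valid if some base weights in the triples are set to zero.

Call a triple *complete* if all its items are present. In a complete triple, both $x_j^+$ and $x_j^-$ have pool mass $(1-\pi)w/T$. Their posteriors are $\pi$ and $0$, in an order set by $\sigma_j$. Flipping that sign leaves $P$ unchanged.

Suppose that the sign of each complete triple is uniform given the pool and the set of present items. Each of its items $x_j^\pm$ is then misordered against each $v$ in a fully present reference pair with probability one half, counting ties as half. By (8),
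$$\mathbb E\mathcal R\ge\frac{(1-\pi)\rho^2}{36}\,gw\,\Pr(\text{a given triple is complete}).\tag{16}$$

**Part (a).** Take $g=m$ and independent uniform signs. Let $\mathcal K$ contain the kernels for all $2^m$ sign patterns, so $\mathrm{OPT}=0$. Then (16) applies with $gw=\sqrt{m/(2N)}$ and completeness probability $\rho^3\ge1/8$.

**Part (b).** Take $g=2N$, so $gw=1$. Let $\mathcal K$ contain the two kernels with constant signs. Draw a uniform sign $\sigma$. Independently *remove* each item of each triple with probability $\gamma/(1+\gamma)$, by setting its base weight to zero. Let $\sigma_j=\sigma$ if triple $j$ has an even number of removed items, and $\sigma_j=-\sigma$ otherwise. These choices define the instance.

An item escapes removal and then draws weight zero with probability $\gamma/(1+\gamma)$, the same as the probability of removal. Given the set of absent items, each was therefore removed independently with probability one half. So the signs of incomplete triples are independent, uniform and independent of $\sigma$. The pool depends only on those signs and the absent set. Complete triples have sign $\sigma$, which is thus still uniform given this information.

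A triple is complete with probability $(\rho/(1+\gamma))^3\ge1/27$. By (16), the average regret is at least an absolute constant $c_1$.

The edit with constant sign $\sigma$ differs from $K^*$ only at those $z_j$ with $\sigma_j\ne\sigma$. Each triple has this property with probability at most $3\gamma$, and $P(z_j)\le w/T$. The reference weights have total mean at least $5/4$, so we may choose $n'$ large enough that $\Pr(T<1)\le\gamma$. The average of $\mathrm{OPT}$ is then at most $4\gamma$. Hence the average of $\mathcal R-c_1\mathrm{OPT}/(8\gamma)$ is at least $c_1/2$, and some instance attains this.

**Part (c).** Use $g=2N$ triples with independent uniform signs and no reference pairs. The only edit, $K^*$, sends $z_j$ to $x_j^+$ or $x_j^-$ with equal probability. Give $z_j$ base weight $1$ and $x_j^\pm$ base weights $1\pm\sigma_j\delta$, where
$$\delta=\min\Big\{\frac12,\ \frac1{20}\sqrt{g/n}\Big\}.$$
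Then $|S|\le6N$ and $T\le3g$, and the effective number of facts is $9g\rho/(3+2\delta^2)\ge N$.

With probability bounded below, at least $\max\{2,g/16\}$ triples are complete. Condition on such a set of present items, so that $T\ge3g/16$. Take two complete triples $j,l$. Condition on all other signs and on the event $\sigma_j=-\sigma_l$, which has probability one half.

The two remaining pools differ on four items, and their $\chi^2$ divergence is at most $32\delta^2/T$. The Kullback–Leibler divergence between their $n$-sample laws is therefore below $1/2$. They order $x_j^+$ and $x_l^+$ oppositely. By Pinsker's inequality, the auditor misorders this pair with probability at least $1/4$, counting ties as half.

These items have pool mass $(1-\pi)(1+\pi/2\pm\delta)/T$ and posterior $(\pi/2)/(1+\pi/2\pm\delta)$. By (8), a misordering costs $(1-\pi)\delta/T^2\ge\delta/(18g^2)$. Summing over at least $cg^2$ pairs of complete triples gives $\mathbb E\mathcal R\ge c\,\delta$. ∎
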